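# Ridge Regularization Reveals the CP Rank, from Complete, Noisy or Nearly Minimal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing the squared norms of the factors of a Canonical Polyadic (CP) decomposition is observed to switch off superfluous components. Cohen and Leplat traced this effect to an implicit group penalty, and left open whether it can be guaranteed. We prove that it can when the true factor matrices are within a constant of orthonormal. The decomposition of smallest ridge penalty is then the rank decomposition, for any weights and any number of extra components. This remains true when only $O((\nu r)^{n-1}m\log^2 m)$ random entries are observed, where $n$ is the order, $m$ the dimension, $r$ the rank and $\nu$ the coherence. No method can improve this sample size by more than a logarithm. With noisy data, the ridge estimator has exactly $r$ nonzero components on an explicit interval of hyperparameters. For arbitrary fixed, linearly independent factors, recovery from $O(m\log^2m)$ entries holds if and only if it holds from all entries. Finally, a positive rank-two example shows that ridge regularization can overestimate the rank when components are correlated.

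## 1 Introduction

### 1.1 Context

The rank of a tensor is rarely known in advance. A common remedy is to fit too many components and to add a ridge penalty on every factor. For matrices this amounts to nuclear norm regularization [2], whose recovery properties are well understood.

Cohen and Leplat [1] study such penalties in general scale-invariant models. They show that solutions are balanced, so that ridge regularization acts as a concave penalty on the norms of the rank-one components. In their experiments it selects the true rank over a wide range of hyperparameters. This work gives conditions under which the selection is exact.

### 1.2 Notations

Tensors have order $n\ge3$ and size $m\times\cdots\times m$ with $m\ge2$. We set $p=2/n$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $x\wedge1=\min(x,1)$. A dyadic number is an integer power of two. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n$, and $a\lesssim b$ means $a\le Cb$.

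A family $X=\{X_i\}_{i\le n}$ of $m\times r_e$ matrices has *components* $\mathcal L_q=\bigotimes_iX_i[:,q]$. We write $[\![X]\!]=\sum_q\mathcal L_q$. Families of $n$ vectors or matrices are stacked vertically, so $\|X\|^2=\sum_i\|X_i\|^2$. A *row* is a pair $v=(i,j)$ with $i\le n$ and $j\le m$. Its *slice* consists of the tensor entries whose $i$th index is $j$.

### 1.3 The ridge-regularized CP model

The ground truth is
$$\mathcal T=\sum_{s=1}^r\lambda_s\,\mathcal U_s,\qquad \mathcal U_s=u_{1,s}\otimes\cdots\otimes u_{n,s},\qquad\lambda_s>0 .$$
Each $U_i=[u_{i,1},\dots,u_{i,r}]$ has linearly independent unit columns, so $\mathcal T$ has rank $r$. We use two assumptions.

- **A1** (near orthogonality). $\|U_i^TU_i-I_r\|_{\rm op}\le\eta$ for all $i$. The constant $\eta=\eta(n)\in(0,1/2]$ is fixed in Appendix C.
- **A2** (incoherence). Every row of every $U_i$ has squared norm at most $\gamma=\nu r/m$.

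For instance, normalized Gaussian columns satisfy both with high probability when $r\le cm$, with $\nu\lesssim\log m$.

Each entry belongs to the observed set $\Omega$ independently with probability $\pi$. We put $\|\mathcal W\|_\Omega^2=\pi^{-1}\sum_{\mathbf j\in\Omega}\mathcal W[\mathbf j]^2$, so complete data correspond to $\pi=1$. Given $\mathcal Y=\mathcal T+\mathcal E$ and an estimated rank $r_e\ge r$, the ridge model and its noiseless limit are
$$\min_X\ \|\mathcal Y-[\![X]\!]\|_\Omega^2+\mu\|X\|^2,\tag{$P_\mu$}$$
$$\min_X\ \|X\|^2\quad\text{such that}\quad[\![X]\!]=\mathcal T\text{ on }\Omega.\tag{$P_0$}$$

Let $X^*$ have columns $\lambda_s^{1/n}u_{i,s}$, padded with zeros. Let $\mathcal X^*$ be the set obtained from $X^*$ by permuting components and by sign changes that preserve them. We call $(P_0)$ *exact* if its solution set is $\mathcal X^*$.

The family $X$ is *balanced* if the $n$ columns of each component have equal norms. Define
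$$\Gamma(X)=\sum_q\|\mathcal L_q\|^p-\sum_s\lambda_s^p .$$
Then $\|X\|^2-\|X^*\|^2\ge n\Gamma(X)$, with equality exactly when $X$ is balanced. All solutions are therefore balanced [1].

### 1.4 Current limitations

A concave penalty on component norms favors few components, but this does not say which ones survive. Cohen and Leplat note that sparsity guarantees for the group LASSO do not carry over. They leave open whether the implicit penalty can fail to produce low-rank solutions.

There are three obstacles. The penalty is not convex, so dual certificates are unavailable. Large components can cancel one another, or hide small ones. With missing entries, nothing forces the estimate to be incoherent, and extra components can memorize the observations.

### 1.5 Contributions and Impact

- With complete data and **A1**, $(P_0)$ is exact and stable (Theorem 1). The tolerance $\eta$ does not depend on $m$, $r$, $r_e$ or the weights.
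- The same unconstrained program is exact from a number of entries that is optimal up to one logarithm (Theorem 2).
- Without **A1**, exactness with few entries reduces to exactness with all entries (Theorem 3).
- With noise, $(P_\mu)$ selects the true rank on an explicit interval of values of $\mu$ (Theorem 4).
- Ridge regularization can overestimate the rank of a positive tensor (Example 1). Some assumption on the factors is therefore necessary.

These results concern global minimizers. We do not claim an efficient algorithm for finding them.

## 2 Ridge regularization leads to exact rank selection

### 2.1 Complete data

Put $\mathcal T_q=\lambda_q\mathcal U_q$ for $q\le r$ and $\mathcal T_q=0$ otherwise. Let $D(X)$ be the minimum of $\sum_q\|\mathcal L_q-\mathcal T_q\|^p$ over all orderings of the components.

**Theorem 1.** *Under **A1**, for every $r_e\ge r$ and every $X$,*
$$c\,D(X)\le\Gamma(X)+C\,r^{1-1/n}\,\|[\![X]\!]-\mathcal T\|^p .$$
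*In particular, $(P_0)$ with complete data is exact.*

### 2.2 Missing entries

**Theorem 2.** *Assume **A1**, **A2** and*
$$\pi m^n\ge C(\nu r)^{n-1}m\log^2m .\tag{1}$$
*With probability at least $1-m^{-10}$, simultaneously for all weights, all $r_e\ge r$ and all $X$,*
$$c\operatorname{dist}(X,\mathcal X^*)^2\le\|X\|^2-\|X^*\|^2+C(\nu r)^{1-1/n}\,\|[\![X]\!]-\mathcal T\|_\Omega^p .$$
*In particular, $(P_0)$ is exact.*

Thus $(P_0)$ returns the missing entries, the rank and the components without being told $r$ or $\nu$. The number of columns may even exceed the number of observations.

For general factors, projecting each $X_i$ onto the range of $U_i$ preserves the equation $[\![X]\!]=\mathcal T$ and decreases the penalty. Exactness with complete data therefore depends only on $r_e$, the weights and the Gram matrices $U_i^TU_i$.

**Theorem 3.** *Fix $r_e$, the weights and invertible Gram matrices, and assume **A2**. If $(P_0)$ is exact with complete data, then it is exact with probability at least $1-m^{-10}$ under (1), where $C$ now depends on the fixed quantities but not on $m$ or $\nu$. Otherwise, it is not exact for any $\Omega$.*

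### 2.3 Choosing the hyperparameter

For the LASSO, the hyperparameter should exceed the value at which pure noise is fitted by zero. The same rule applies here. Let $\omega(\mathcal E)$ be the smallest $\omega\ge0$ such that
$$2\langle\mathcal E,[\![X]\!]\rangle\le\|[\![X]\!]\|^2+\omega^{2-p}\|X\|^2\tag{2}$$
for all $X$ with any number of columns. Appendix F shows that $\omega(\mathcal E)\le2\|\mathcal E\|$. For independent $N(0,\sigma^2)$ entries, it shows that $\omega(\mathcal E)\lesssim\sigma\sqrt{m\log m}$ with probability at least $1-m^{-10}$.

**Theorem 4.** *Assume **A1**, and let $\mu=\tau^{2-p}$ with $\tau>0$ and*
$$Cr^n\,\omega\le\tau\le\frac{\lambda_{\min}}{Cr^{5n}} .\tag{3}$$
*Every solution of $(P_\mu)$ has exactly $r$ nonzero components and satisfies $D(X)\le\tau^p$, in each of the following cases.*

1. *The data are complete and $\omega=\omega(\mathcal E)$.*
2. ***A2** holds, $\pi\ge(\lambda_{\max}/\tau)^{2n+1}\gamma^{n-1}\log m$, and every slice of $\mathcal E$ has squared $\Omega$-norm at most $\omega^2/m$. The conclusion then holds with probability at least $1-m^{-10}$.*

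The powers of $r$ in (3) are not optimized. If the $U_i$ are nonnegative, Theorems 1, 2 and 4 also hold under the constraint $X\ge0$, which is the ridge nonnegative CP model of [1].

### 2.4 Related literature

The equivalence between ridge regularization and an $\ell_{2/n}$ penalty on the weights is due to Bazerque et al. [3] for $n=3$; see [1, 4, 5] for general orders. The closest guarantees for this estimator are those of Fan et al. [4]. They bound the generalization error for estimates with bounded entries, and do not give exact recovery or the rank. Recent works derive error bounds for an explicit group-sparse penalty [6], and consistent rank selection through the stability of repeated fits [7]. The tensor nuclear norm identifies components under orthogonality or incoherence conditions [8, 9].

For matrix completion, Chen [10] proved the bound (1) with $n=2$ by convex duality. For tensors, Yuan and Zhang [11] obtain exact completion with an incoherent nuclear norm, at a sample size growing like $m^{3/2}$. Ghadermarzy et al. [12] obtain approximate completion from $O(m)$ entries. Hamaguchi and Tanigawa [13] show that about $m\log m$ entries determine a generic tensor of fixed rank. The lower bound of order $(\nu r)^{n-1}m\log m$ is due to Krishnamurthy and Singh [14].

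Our proofs borrow several ideas. Discarding heavy rows is familiar from matrix completion [16], although here the rows depend on the competitor and on a scale. Lemma 4 is in the spirit of the optimistic rates of [17], and Appendix F uses Maurey's sampling argument [18]. We also use Rotfel'd's inequality [15]: if $\phi$ is concave and nondecreasing with $\phi(0)=0$, then $W\mapsto\sum_k\phi(\sigma_k(W))$ is subadditive on matrices, where the $\sigma_k$ are the singular values.

## 3 Method of proof

We describe a competitor $X$ in coordinates adapted to $\mathcal T$. We then measure $\mathcal Z=[\![X]\!]-\mathcal T$ at every scale, after discarding some rows. Two propositions compare these two descriptions.

### 3.1 Coordinates for a competitor

The *angle* of a nonzero rank-one tensor $\mathcal R=\alpha\bigotimes_ix_i$, with unit vectors $x_i$, is defined by
$$a(\mathcal R)^2=\min_{s\le r}\sum_i\min_\pm\|x_i\pm u_{i,s}\|^2 .$$
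Put $\vartheta=(3/4)^{1-p}$ and fix $\varepsilon_0\in(0,1/30]$ with $n\varepsilon_0^p\le(1-\vartheta)/2$.

A component of angle at most $\varepsilon_0$ is placed in the *cluster* of one minimizing index $s$. We write it with each $x_i$ close to $+u_{i,s}$, and with a real coefficient $\alpha$. In each nonempty cluster, one component of largest norm is the *leader* $\mathcal L^s$. All other nonzero components, clustered or not, are *spurious*.

For a leader, let $\kappa_i$ be a median of the ratios $x_i[j]/u_{i,s}[j]$ under the probability weights $u_{i,s}[j]^2$. Then $(\kappa_i-1)^2\le2\|x_i-u_{i,s}\|^2$. Setting $h_{i,s}=x_i/\kappa_i-u_{i,s}$ gives
$$\mathcal L^s=\ell_s\bigotimes_i(u_{i,s}+h_{i,s}),\qquad\tfrac12a(\mathcal L^s)\le\|h_s\|\le3a(\mathcal L^s),\qquad\ell_s=\alpha\prod_i\kappa_i .$$
For an empty cluster, put $\mathcal L^s=0$, $\ell_s=0$ and $h_s=0$. Let $\zeta_s=\ell_sh_s$.

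We use medians because they survive the deletion of rows. For any coordinate projection $P$, zero is still a median of $Ph_{i,s}/u_{i,s}$. Hence $\|Ph_{i,s}-\beta u_{i,s}\|^2\ge\beta^2/2$ for all real $\beta$, and
$$\|P\zeta_{i,s}\|\le3\operatorname{dist}(P\zeta_{i,s},\mathbb Ru_{i,s}).\tag{4}$$

The spurious mass, amplitude error and angular error are
$$S=\sum_{\text{spurious}}\|\mathcal L_q\|^p,\qquad A=\sum_s|\ell_s-\lambda_s|^p,\qquad Q=\sum_sQ_s,\quad Q_s=|\ell_s|^p\|h_s\|^2 .$$
They all vanish exactly when the nonzero components of $X$ are the true ones.

### 3.2 Trimming at every scale

A *trimming* is a family $(B_t)_{t>0}$ of sets of rows that shrinks as $t$ grows. It contains all rows for small $t$ and is empty for large $t$. The projection $P_t$ zeroes the rows in $B_t$, or their slices when applied to a tensor. Put $P_0=0$ and
$$g_s(t)=u_s-P_tu_s,\qquad f_s(t)=\|P_t\zeta_s\|,\qquad k(t)=\sum_s\frac{f_s(t)^2}{t^2}\wedge1 .$$
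The function $f_s$ is nondecreasing, and $\|g_s\|$ is nonincreasing.

Scales are aggregated by $\mathsf I[F]=p(1-p)\int_0^\infty F(t)\,t^{p-1}dt$, which satisfies
$$\mathsf I[(x/t)\wedge1]=x^p,\qquad cx^p\le\mathsf I[(x^2/t^2)\wedge1]\le x^p,\qquad\mathsf I[F(t/\theta)]=\theta^p\,\mathsf I[F].$$
Define
$$K=\mathsf I[k],\qquad\Delta=S+A+Q+K,\qquad\Psi=\mathsf I\Big[\sum_s\|g_s(t)\|^2+\frac{\|P_t\mathcal Z\|^2}{t^2}\Big].$$
These are finite, and $K\le\sum_s\|\zeta_s\|^p$. The quantity $\Psi$ adds the part of the truth lost by trimming to the error that remains.

### 3.3 Two estimates

**Proposition 1.** *Under **A1**, every $X$ and every trimming satisfy $c\Delta\le\Gamma+C\Psi$.*

**Proposition 2.** *Assume **A2**, and let $\delta>0$ and $\pi\ge C(n,\delta)\gamma^{n-1}\log^2m$. With probability at least $1-m^{-10}$, for all weights, every $X$ with $S+A+Q>0$ has a trimming such that*
$$\Psi\le\delta\Delta+C(\nu r)^{1-1/n}\|\mathcal Z\|_\Omega^p .$$

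Proposition 1 is proved in Appendices A to C, and Proposition 2 in Appendix D. The theorems are deduced in Appendices E and F.

## 4 Showcases

Three examples mark the limits of the results.

**Example 1: correlated components inflate the rank.** Let $x=(1,1)$, $y=(1,1+\epsilon)$ and $\mathcal T=x^{\otimes n}+y^{\otimes n}$, with $\epsilon>0$. This rank-two decomposition is unique [19], and has $\sum_q\|\mathcal L_q\|^p\ge4$. However, $\mathcal T$ is also $2x^{\otimes n}$ plus $2^n-1$ positive entries of size $O(\epsilon)$. That decomposition costs $2^{1+p}+O(\epsilon^p)$, which is below $4$ for small $\epsilon$.

For $r_e\ge2^n$ and complete data, every solution of $(P_0)$ thus has at least three nonzero components, with or without nonnegativity. The same holds for noiseless $(P_\mu)$ with small $\mu$, since its solutions are bounded and accumulate only at solutions of $(P_0)$.

**Example 2: the sample size is optimal up to a logarithm.** This is the construction behind [14]. Suppose $1/\gamma$ is an integer. Let the columns of each $U_i$ have disjoint supports of size $1/\gamma$, with entries $\sqrt\gamma$. Then $m/\nu$ first-mode slices have $\gamma^{1-n}$ nonzero entries each.

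Let $\pi\le\min\{\frac12,\frac14\gamma^{n-1}\log(m/\nu)\}$. Each of these slices independently shows only zeros with probability at least $(m/\nu)^{-1/2}$. One of them does so with probability at least $1-e^{-\sqrt{m/\nu}}$. Changing its sign gives another tensor satisfying **A1** and **A2**, with the same observations.

**Example 3: degree two is critical.** Replace the ridge penalty by $\sum_{i,q}\|X_i[:,q]\|^d$ with $2<d\le n$. The implicit penalty is proportional to $\sum_q\|\mathcal L_q\|^{d/n}$, and $d=n$ gives the nuclear norm. Every decomposition of the all-ones tensor costs at least $m^{d/2}$, whereas one component per observed entry costs $|\Omega|$. Recovery fails when $|\Omega|<m^{d/2}$ and $r_e\ge|\Omega|$. None of these penalties therefore satisfies Theorem 2.

## 5 Conclusions and perspectives

For nearly orthogonal factors, the ridge penalty identifies the CP rank and the components, tolerates noise, and needs a nearly minimal number of entries. For correlated factors it can select too many components, even without noise.

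Several questions remain. Dense nonnegative factors, such as those in the experiments of [1], do not satisfy **A1**. Theorem 3 reduces their case to a complete-data condition, for which we have no explicit criterion. We also do not know the best powers of $r$ in (3), nor when balanced alternating algorithms reach the global minimizer.

## Appendix A. The error controls the tangent directions

**Lemma 1.** *If $\eta\le1/2$, then $K+A\lesssim S+Q+\Psi$. Without **A1**, this holds with a constant that also depends on the Gram matrices.*

*Proof.* **Step 1: a functional at scale $t$.** For a matrix $W$, put
$$N_t(W)=\sum_k\frac{\sigma_k(W)}t\wedge1,\qquad\psi_t(W)=\sum_k\frac{\sigma_k(W)^2}{t^2}\wedge1 .$$
Then $\psi_t\le N_t$, and $N_t$ is subadditive by Rotfel'd's inequality. The Eckart–Young theorem gives $\psi_t(W)=\min_{W'}(\operatorname{rank}W'+\|W-W'\|^2/t^2)$. Hence $\psi_t$ is subadditive up to a factor $2$.

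For a tensor, let
$$\varphi_t(\mathcal W)=\inf\Big\{\sum_l\frac{\|\mathcal R_l\|}t\wedge1+\frac{\|\mathcal W-\sum_l\mathcal R_l\|^2}{t^2}\Big\},$$
where the infimum is over finite families of rank-one tensors. This functional is also subadditive up to a factor $2$. It does not increase when a contraction is applied in each mode. Every unfolding $W$ of $\mathcal W$ satisfies $\psi_t(W)\le2\varphi_t(\mathcal W)$.

**Step 2: the linear part.** Consider
$$\mathcal H(t)=\sum_s(\ell_s-\lambda_s)\mathcal U_s+\sum_{s,i}u_{1,s}\otimes\cdots\otimes P_t\zeta_{i,s}\otimes\cdots\otimes u_{n,s}.$$
We claim that
$$k(t)+\sum_s\frac{(\ell_s-\lambda_s)^2}{t^2}\wedge1\lesssim\varphi_t(\mathcal H(t)).\tag{5}$$
Change basis in each mode so that $u_{i,s}$ becomes the coordinate vector $e_s$. This changes norms and $\varphi_t$ by bounded factors. Let $\xi_s$ be the image of $P_t\zeta_{1,s}$.

Choose a uniformly random subset $J$ of $\{1,\dots,r\}$. Delete the coordinates in $J$ in mode 1, and keep only those coordinates in the other modes. Since $n\ge3$, what remains of $\mathcal H(t)$ is
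$$\sum_{s\in J}\xi_s|_{J^c}\otimes e_s\otimes\cdots\otimes e_s .$$
Its second unfolding has orthogonal rows, of norms $\|\xi_s|_{J^c}\|$.

With probability at least $1/4$, we have both $s\in J$ and $\|\xi_s|_{J^c}\|^2\ge\frac12\operatorname{dist}(\xi_s,\mathbb Re_s)^2$. Take expectations, use (4), and repeat in each mode. This gives $k(t)\lesssim\varphi_t(\mathcal H(t))$.

For fixed $i$, the terms of the second sum in $\mathcal H(t)$ are orthogonal in the new basis. Taking those of norm above $t$ as the $\mathcal R_l$ shows that this sum has $\varphi_t\lesssim k(t)$. Subtracting it leaves a diagonal tensor, whose unfoldings have singular values $|\ell_s-\lambda_s|$. This proves (5).

**Step 3: the remainders.** Expand
$$P_t(\mathcal L^s-\lambda_s\mathcal U_s)=(\ell_s-\lambda_s)\bigotimes_i(u_{i,s}-g_{i,s})+\ell_s\Big[\bigotimes_i(u_{i,s}-g_{i,s}+P_th_{i,s})-\bigotimes_i(u_{i,s}-g_{i,s})\Big].\tag{6}$$
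Besides the terms of $\mathcal H(t)$, there are at most $2^n+3^n$ rank-one terms. Those containing a factor $g$ have norm at most $(|\ell_s-\lambda_s|+f_s)\|g_s\|$. The others contain at least two factors $P_th$, and have norm at most $f_s^2/|\ell_s|$.

For $x,y\ge0$ and $0<\theta<1$, we have $xy\wedge1\le(\theta^2x^2\wedge1)+\theta^{-2}y^2$. If the functions $F_s\ge0$ are nondecreasing, then $F_s(t)\le F_s(t/\theta)$, and therefore
$$\sum_s\mathsf I\Big[\frac{F_s\|g_s\|}t\wedge1\Big]\le\theta^p\sum_s\mathsf I\Big[\frac{F_s^2}{t^2}\wedge1\Big]+\theta^{-2}\Psi.\tag{7}$$
For $0<\varepsilon<1$, we also have
$$\sum_s\mathsf I\Big[\frac{f_s^2}{|\ell_s|t}\wedge1\Big]\le\theta^pK+\theta^{-2}Q,\qquad\sum_s\mathsf I\Big[\frac{\varepsilon f_s^2}{|\ell_s|t}\wedge1\Big]\le\varepsilon^{1/n}K+\varepsilon Q,\tag{8}$$
where indices with $\ell_s=0$ are omitted. For the first bound, split the integral at $t=\theta^2|\ell_s|$. Below this point the integrand is at most $\theta^2f_s^2/t^2\wedge1$. Above it, use $f_s\le|\ell_s|\|h_s\|$. For the second bound, split at $t=|\ell_s|$ in the same way.

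The tensor $P_t\mathcal Z$ is the sum of the terms (6) and the trimmed spurious components. Integrating (5) thus gives
$$K+A\lesssim S+\theta^p(K+A)+\theta^{-2}(Q+\Psi).$$
A small fixed $\theta$ concludes the proof. ∎

## Appendix B. Misaligned components are expensive

Fix $J\subset\{1,\dots,r\}$. Let $V_i$ consist of the rows of the pseudo-inverse of $U_i$ indexed by $J$, and let $V$ act by $V_i$ in mode $i$. Then $V_iu_{i,s}$ is $e_s$ for $s\in J$ and zero otherwise. Under **A1**, $\|V_i\|_{\rm op}\le1+\eta$.

**Lemma 2.** *Assume **A1**. Let $\beta_s$ be real numbers and $\mathcal R_l$ nonzero rank-one tensors. Suppose that, for each $t$,*
$$VP_t\Big(\sum_{s\in J}\beta_s\mathcal U_s-\sum_l\mathcal R_l+\mathcal Z\Big)$$
*is a sum of rank-one tensors $\mathcal R'$ with $\sum(\|\mathcal R'\|/t\wedge1)\le F(t)$. Then, for $0<\theta<1$,*
$$(1-C\theta^{1/n})\sum_{s\in J}|\beta_s|^p\le\sum_l\big(1+C\eta-c\,a(\mathcal R_l)^2\big)\|\mathcal R_l\|^p+\mathsf I[F]+C\theta^{-2}\Psi .$$

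*Proof.* Let $J_t=\{s\in J:|\beta_s|\ge\theta t\}$. Define the $J_t\times J_t$ matrix $\mathsf M_1(\mathcal W)[s,s']=\mathcal W[s,s',\dots,s']$. Define $\mathsf M_2$ by exchanging the first two modes. Both maps are contractions, and they send rank-one tensors to matrices of rank at most one.

We first show that a unit tensor $\mathcal R=\bigotimes_ix_i$ satisfies
$$\tfrac12\big(\|\mathsf M_1VP_t\mathcal R\|+\|\mathsf M_2VP_t\mathcal R\|\big)\le1+C\eta-c\,a(\mathcal R)^2.\tag{9}$$
Put $y_i=V_iP_tx_i/(1+\eta)$, so $\|y_i\|\le1$. The two norms in (9) are at most $(1+\eta)^n$ times the norms of the Hadamard products $\bigodot_{i\ne1}y_i$ and $\bigodot_{i\ne2}y_i$. Let $1-\delta$ be the smaller squared norm of these products. It suffices to prove $a(\mathcal R)^2\lesssim\delta+\eta$, and we may assume $\delta<1/2$.

Let $s$ maximize $|y_3[s]|$. Then $y_3[s]^2\ge1-\delta$, and the other entries of $y_3$ have squares at most $\delta$. Each $y_i$ with $i\ne3$ appears together with $y_3$ in one of the products, so $1-\delta\le y_i[s]^2+\delta$. Thus $y_i[s]^2\ge1-2\delta$ for all $i$.

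Write $y_i[s]=\langle w,P_tx_i\rangle$, where $\|w\|\le1$ and $\langle w,u_{i,s}\rangle=1/(1+\eta)$. For a suitable sign,
$$\|w-u_{i,s}\|^2\le2\eta,\qquad\|w\pm P_tx_i\|^2\le4\delta,\qquad\|x_i-P_tx_i\|^2\le2\delta .$$
This proves (9).

Both maps $\mathsf M_jV$ send $\sum_{s\in J}\beta_s\mathcal U_s$ to $\operatorname{diag}(\beta_s)_{s\in J_t}$. Moreover, $\mathcal U_s-P_t\mathcal U_s$ is a sum of $n$ rank-one tensors of norm at most $\|g_s\|$. Subadditivity of $N_t$ gives, for $j=1,2$,
$$\sum_{s\in J_t}\frac{|\beta_s|}t\wedge1\le\sum_l\frac{\|\mathsf M_jVP_t\mathcal R_l\|}t\wedge1+F(t)+C\sum_{s\in J}\frac{|\beta_s|\|g_s\|}t\wedge1+C\sqrt{|J_t|}\,\frac{\|P_t\mathcal Z\|}t .$$
Average over $j$, use (9) and the concavity of $x\wedge1$, and apply $\mathsf I$.

The left side becomes $(1-p\theta^{1-p})\sum|\beta_s|^p$. The third term on the right is bounded by (7). The last is at most $\theta|J_t|+C\|P_t\mathcal Z\|^2/(\theta t^2)$, and $\mathsf I[\theta|J_t|]\le\theta^{1-p}\sum|\beta_s|^p$. The lemma follows since $\min(p,1-p)\ge1/n$. ∎

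## Appendix C. Proof of Proposition 1

Let $\varepsilon\in(0,1/10]$. Call $s$ *tight* if $\|h_s\|\le\varepsilon$ and $|\ell_s-\lambda_s|\le\varepsilon\lambda_s$. Tight leaders are handled by a Taylor expansion, and everything else by Lemma 2.

Let $b_s$ be the largest dyadic $t$ with $f_s(t)>t$, or zero if there is none. By monotonicity of $f_s$ and $\|g_s\|$,
$$f_s(b_s)\le2b_s,\qquad\sum_sb_s^p\le\sum_{t\text{ dyadic}}t^pk(t)\lesssim K,\qquad\sum_{t\text{ dyadic}}t^p\sum_s\|g_s(t)\|^2\lesssim\Psi.\tag{10}$$

**Lemma 3.** *With or without **A1**,*
$$\sum_{s\text{ tight}}\big(\|\mathcal L^s\|^p-\lambda_s^p\big)\ge c\sum_{s\text{ tight}}Q_s-C\varepsilon^{1/n}\Delta-C\sqrt{\Psi\Delta}.$$

*Proof.* For tight $s$, we have $\ell_s>0$ and
$$\ell_s^p\ge\lambda_s^p-\lambda_s^{p-1}|\ell_s-\lambda_s|\ge\lambda_s^p-\varepsilon^{1-p}|\ell_s-\lambda_s|^p.$$
Apply $e^x\ge1+x$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, to $\prod_i\|u_{i,s}+h_{i,s}\|^p$. This gives
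$$\|\mathcal L^s\|^p\ge\ell_s^p+cQ_s-C\ell_s^{p-1}\sum_i|\langle u_{i,s},\zeta_{i,s}\rangle| .$$
Let $t_s^*$ be the largest dyadic number not exceeding $\ell_s$. Then $b_s\le\|\zeta_s\|\le\varepsilon\ell_s<t_s^*$. Splitting the rows into the layers $P_t-P_{t/2}$ gives
$$|\langle u_{i,s},\zeta_{i,s}\rangle|\le2b_s+\sum_{\substack{t\text{ dyadic}\\b_s<t\le t_s^*}}\|g_s(t/2)\|f_s(t)+\|g_s(t_s^*)\|\,\|\zeta_s\| .$$
Multiply by $\ell_s^{p-1}$ and sum over tight $s$. The first term contributes at most $C\varepsilon^{1-p}K$. In the second, $\ell_s^{p-1}\le t^{p-1}$ and $f_s(t)\le t$, so Cauchy–Schwarz and (10) bound it by $C\sqrt{\Psi K}$. The third is likewise at most $C\sqrt{\Psi Q}$. ∎

*Proof of Proposition 1.* Let $J$ be the set of indices that are not tight. By definition,
$$\sum_{s\in J}(\lambda_s^p+|\ell_s|^p)\lesssim\varepsilon^{-2}(A+Q).\tag{11}$$

**Step 1: merging.** For each $s$, let $\mathcal C_s$ contain the spurious components of cluster $s$. If $s\in J$ and one of them has norm above $3\lambda_s/4$, add the leader to $\mathcal C_s$. We call the members of these sets *merged*.

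Each merged component is $\alpha_q\mathcal U_s$ plus $n$ rank-one remainders of norm at most $\varepsilon_0|\alpha_q|$. Put $\beta_s=\lambda_s-\sum_{q\in\mathcal C_s}\alpha_q$. For $s\in J$,
$$\lambda_s^p\le|\beta_s|^p+\vartheta\sum_{q\in\mathcal C_s}|\alpha_q|^p.\tag{12}$$
Indeed, if all $|\alpha_q|\le3\lambda_s/4$, multiply $\lambda_s\le\min(|\beta_s|,\lambda_s)+\sum|\alpha_q|$ by $\lambda_s^{p-1}$. Otherwise two of the $|\alpha_q|$ exceed $3\lambda_s/4$. Then $\sum|\alpha_q|^p\ge\frac32\lambda_s^p$, while $\vartheta\ge3/4$.

**Step 2: applying Lemma 2.** Let the $\mathcal R_l$ be the remainders from Step 1, together with all unmerged components other than tight leaders. Then
$$\sum_{s\in J}\beta_s\mathcal U_s-\sum_l\mathcal R_l+\mathcal Z=\sum_{s\text{ tight}}(\mathcal L^s-\beta_s\mathcal U_s).$$
Apply $P_t$ and expand the right side as in (6), with $\beta_s$ in place of $\lambda_s$. The map $V$ annihilates every term containing a factor $u_{i,s}$. There remain terms containing a factor $g$, and the term $\ell_s\bigotimes_iP_th_{i,s}$, whose norm is at most $\varepsilon f_s^2/\ell_s$.

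Since $\sum_{\rm tight}|\ell_s-\beta_s|^p\le A+S$, the estimates (7) and (8) show that Lemma 2 applies with
$$\mathsf I[F]\lesssim(\theta^p+\varepsilon^{1/n})\Delta+\theta^{-2}\Psi .$$
By (11), $\sum_J|\beta_s|^p+\sum_l\|\mathcal R_l\|^p\lesssim\varepsilon^{-2}\Delta$. Put $\varepsilon'=\varepsilon^{1/n}+(\theta^{1/n}+\eta)\varepsilon^{-2}$. Lemma 2 and (12) give
$$\sum_{s\in J}\lambda_s^p\le{\sum_q}'\big(1-c\,a(\mathcal L_q)^2\big)\|\mathcal L_q\|^p+\frac{1+\vartheta}2\sum_{\rm merged}\|\mathcal L_q\|^p+C\varepsilon'\Delta+C\theta^{-2}\Psi,$$
where $\sum'$ runs over the unmerged components other than tight leaders.

**Step 3: collecting the gains.** An unmerged spurious component has angle above $\varepsilon_0$. Every spurious component therefore appears above with a coefficient at most $1-c$. Each leader with $s\in J$ contributes at most $\|\mathcal L^s\|^p-cQ_s$. Adding Lemma 3 yields
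$$\Gamma\ge c(S+Q)-C\varepsilon'\Delta-C\sqrt{\Psi\Delta}-C\theta^{-2}\Psi .$$
Lemma 1 gives $\Delta\lesssim S+Q+\Psi$. None of these constants depends on $\varepsilon$, $\theta$ or $\eta\le1/2$. Choose $\varepsilon$, and then $\theta$ and $\eta$, so that $\varepsilon'$ is small enough. Young's inequality absorbs the square root. ∎

## Appendix D. Proof of Proposition 2

### D.1 A uniform sampling inequality

Call a finite sum $\mathcal W=\sum_l\bigotimes_iy_{i,l}$ *admissible* if its factors are labeled *free* or *fixed* in the following way.

- Every term has at least one free factor.
- The fixed factors of term $l$ are $u_{i,s}/\sqrt\gamma$, for a single index $s=s(l)$.
- Each $s$ is used in this way by at most $2^n$ terms.

Let $B$ be a set of rows, and let $P$ be the projection that deletes them. Let $H$ be the stacked matrix of free factors, with zeros in the fixed positions and in the rows of $B$.

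**Lemma 4.** *Assume **A2**. With probability at least $1-m^{-10}$, the following holds for every admissible sum and every $B$ such that the rows of $H$ have norm at most $2^n$. Each of $\|P\mathcal W\|^2$ and $\|P\mathcal W\|_\Omega^2$ is at most $C$ times the other, plus*
$$C(1+|B|+\|H\|^2)\,\pi^{-1}\log m .$$

*Proof.* Outside $B$, the rows of the full factor matrices have bounded norm, by **A2**. For dyadic $y\in[m^{-n},1]$, round $H$ toward zero to the grid $y\mathbb Z$, which gives a tensor $\mathcal W_y$.

Replace the modes one at a time. Bound the rounding error by $y$ in the current mode, and apply Cauchy–Schwarz to two other modes. This is possible because $n\ge3$. We obtain a constant $C_1$, independent of the number of terms, such that entrywise
$$|P\mathcal W|\le C_1,\qquad|P\mathcal W-P\mathcal W_y|\le C_1y .$$

Let $n_y$ be the number of nonzero entries of $H$ after rounding. Then $n_y\le m^C$ and $\sum_yy^2n_y\lesssim\|H\|^2$. At most $n_y$ terms survive. To specify $P\mathcal W_y$, it suffices to list $B$ and, for each nonzero entry, its row, its value, the label of its term, and the fixed factors of that term. Since $r\le m$, there are at most $m^{C(|B|+n_y)}$ possibilities for given $y$, $|B|$ and $n_y$.

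For a fixed set $G$ of entries, Chernoff's bounds show that each of $\pi|G|$ and $|G\cap\Omega|$ is at most twice the other plus $8x$, except with probability $2e^{-x}$. Take $x=C(1+|B|+n_y)\log m$, and a union bound over all the sets $G=\{|P\mathcal W_y|>2C_1y\}$. These sets satisfy
$$\{|P\mathcal W|>3C_1y\}\subset G\subset\{|P\mathcal W|>C_1y\}.$$
Multiply the resulting inequalities by $y^2$ and sum over $y$. The entries below the smallest threshold contribute $O(1)$ to either sum of squares. ∎

Suppose that all factors are free and $B$ is empty. Rescaling the largest row to norm one gives a useful special case. If the rows of $X'$ have squared norm at most $R$, then each of $\|[\![X']\!]\|^2$ and $\|[\![X']\!]\|^2_\Omega$ is at most $C$ times the other, plus
$$CR^{n-1}\|X'\|^2\pi^{-1}\log m.\tag{13}$$

### D.2 Splitting the perturbation into columns and rows

Let $\zeta$ be the $nm\times r$ matrix with columns $\zeta_s$. Define
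$$M=\min_{\zeta=\zeta'+\zeta''}\Big(\sum_sd_s^p+\gamma\sum_v\rho_v^p\Big),\qquad d_s=\|\zeta'_s\|,\quad\rho_v=\|\zeta''[v,:]\|/\sqrt\gamma .$$
Put $\Phi=S+A+Q+M$, which does not depend on a trimming. Also put
$$\Psi'=\mathsf I\big[\gamma|B_t|+\|P_t\mathcal Z\|^2/t^2\big].$$
By **A2**, $\Psi\le\Psi'$. Every trimming satisfies
$$\Phi\lesssim\Delta+\Psi'.\tag{14}$$

To see this, take $\zeta_s'=P_{b_s}\zeta_s$, so that $\sum d_s^p\lesssim K$ by (10). For dyadic $t$, the rows of $\zeta''$ in $B_{t/2}\setminus B_t$ have total squared norm at most $\sum_{s:b_s<t}f_s(t)^2\le t^2k(t)$. By Hölder's inequality, their contribution to $\gamma\sum\rho_v^p$ is at most
$$(\gamma|B_{t/2}|)^{1-p/2}\,(t^2k(t))^{p/2}\le t^p\big(\gamma|B_{t/2}|+k(t)\big).$$
Summing over $t$ proves (14).

### D.3 Construction of the trimming

Now take a splitting that attains $M$. Write the spurious components as $\alpha_q\bigotimes_ix_{i,q}$ with unit vectors. Define row weights by
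$$w_v=\rho_v^p+\frac1\gamma\sum_{\rm spurious}|\alpha_q|^px_q[v]^2+\frac1\gamma\sum_s\Big[\big(|\ell_s-\lambda_s|^p+d_s^p\big)u_s[v]^2+|\ell_s|^ph_s[v]^2+d_s^{p-2}\zeta'_s[v]^2\Big],$$
omitting the last term when $d_s=0$. Let $t_1^p=\sum_vw_v$. Then $t_1^p\lesssim\Phi/\gamma$.

Fix $0<t\le t_1$, and let $P$ delete $B=\{v:w_v>t^p\}$. We claim that, on the event of Lemma 4,
$$\|P\mathcal Z\|^2\lesssim\|\mathcal Z\|_\Omega^2+\chi\,t^{2-p}\Phi,\qquad\chi=\gamma^{n-1}\pi^{-1}\log m.\tag{15}$$

The tensor $\mathcal Z$ is the sum of the spurious components, the tensors $(\ell_s-\lambda_s)\mathcal U_s$, and the tensors $\mathcal L^s-\ell_s\mathcal U_s$. Write the first two kinds with balanced free factors. For the third kind, when $\ell_s\neq 0$, let $\tau_s=\min\{|\ell_s|,\max(t,d_s)\}$. Then
$$\mathcal L^s-\ell_s\mathcal U_s=\sum_{\emptyset\ne I\subset\{1,\dots,n\}}\Big(\frac{\tau_s}{\ell_s}\Big)^{|I|-1}\bigotimes_{i\in I}\tau_s^{1/n-1}\zeta_{i,s}\ \bigotimes_{i\notin I}\tau_s^{1/n}u_{i,s},$$
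with the factors placed in the order of the modes. The factors with $i\in I$ are free, and one of them absorbs the scalar, whose modulus is at most one.

If $d_s>t$, declare the other factors free as well. Their squared entries are at most $d_s^pu_s[v]^2$. If $d_s\le t$, then $\tau_s\le t$. In that case replace the other factors by $t^{1/n}u_{i,s}$, move the ratio (at most one) into a free factor, and declare them fixed.

It remains to bound the squared entries $\tau_s^{p-2}\zeta_s[v]^2$. They equal $|\ell_s|^ph_s[v]^2$ when $\tau_s=|\ell_s|$. Otherwise they are at most $2d_s^{p-2}\zeta'_s[v]^2+2t^{p-2}\zeta''_s[v]^2$. For $v\notin B$ we have $\rho_v\le t$, and so $t^{p-2}\|\zeta''[v,:]\|^2\le\gamma\rho_v^p$.

Divide all factors by $\sqrt\gamma\,t^{1/n}$. This represents $\mathcal Z/(\gamma^{n/2}t)$ as an admissible sum, with $\|H[v,:]\|^2\le2^{n+1}w_v/t^p\le4^n$ for $v\notin B$. Moreover,
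$$1+|B|+\|H\|^2\lesssim(t_1/t)^p\lesssim\Phi/(\gamma t^p).$$
Lemma 4 now gives (15).

Let $\Lambda\ge1$ and
$$t_0=\max\Big\{\frac{\|\mathcal Z\|_\Omega}{\sqrt{\nu r}},\ \frac1\Lambda\Big(\frac\Phi{\nu r}\Big)^{1/p}\Big\}>0 .$$
Let $B_t$ contain all rows for $t<t_0$, and let $B_t=\{v:w_v>(\Lambda t)^p\}$ for $t\ge t_0$. Then
$$\mathsf I[\gamma|B_t|]\lesssim\nu r\,t_0^p+\Lambda^{-p}\Phi .$$
Applying (15) at scale $\min(\Lambda t,t_1)$ gives
$$\mathsf I\big[\|P_t\mathcal Z\|^2/t^2\big]\lesssim t_0^{p-2}\|\mathcal Z\|_\Omega^2+\chi\Phi\int_{t_0}^\infty\min(\Lambda,t_1/t)^{2-p}\,\frac{dt}t .$$
Since $(t_1/\Lambda t_0)^p\lesssim m$, the integral is at most $C\Lambda^2\log m$. Only $O(\log m)$ scales matter, whatever the weights are. Altogether,
$$\Psi'\lesssim(\Lambda^{-p}+\Lambda^2\chi\log m)\,\Phi+(\nu r)^{1-1/n}\|\mathcal Z\|_\Omega^p .$$
Choose $\Lambda$ large, and then $C(n,\delta)$ large. Inserting (14) and absorbing $\Psi'$ proves Proposition 2. ∎

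## Appendix E. Proofs of the recovery theorems

*Proof of Theorem 1.* Take $P_t=0$ for $t<t_0$, and the identity for $t\ge t_0$. Then
$$\Psi\lesssim rt_0^p+t_0^{p-2}\|\mathcal Z\|^2,\qquad\sum_s\|\zeta_s\|^p\lesssim K+rt_0^p .$$
Pair each leader with its true component, and complete the pairing arbitrarily. This shows $D\lesssim S+A+\sum_s\|\zeta_s\|^p$. Apply Proposition 1 with $t_0=\|\mathcal Z\|/\sqrt r$, or let $t_0\to0$ if $\mathcal Z=0$. ∎

*Proof of Theorem 2.* Propositions 1 and 2, with a small fixed $\delta$, give
$$c(S+A+Q)\le\Gamma+C(\nu r)^{1-1/n}\|\mathcal Z\|_\Omega^p.\tag{16}$$
This also holds when $S+A+Q=0$, since then $\Gamma=0$.

Let $\bar X$ be the balanced version of $X$, so $\|\bar X\|^2-\|X^*\|^2=n\Gamma$. Nonnegative numbers satisfy $\sum_ia_i^2-n\prod_ia_i^{2/n}\ge(\max_ia_i-\min_ia_i)^2$. This follows by replacing the two extreme values by their geometric mean and applying the AM–GM inequality. Hence
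$$\|X-\bar X\|^2\le n(\|X\|^2-\|\bar X\|^2).$$

Use the pairing from the previous proof. A leader with $\ell_s>0$ has balanced columns at squared distance $\lesssim Q_s+|\ell_s-\lambda_s|^p$ from the true ones. If $\ell_s\le0$, both $|\ell_s|$ and $\lambda_s$ are at most $|\ell_s-\lambda_s|$. Thus $\operatorname{dist}(\bar X,\mathcal X^*)^2\lesssim S+A+Q$. Combining these bounds with (16) proves the theorem. ∎

*Proof of Theorem 3.* A competitor for complete data is feasible for every $\Omega$, which gives the last assertion. For the first, let constants depend on the fixed quantities.

Let $X$ solve $(P_0)$, and suppose that $S+A+Q>0$. Then $\|X\|\le\|X^*\|$, $\Gamma\le0$ and $\Delta\lesssim1$. Proposition 2 provides a trimming with $\Psi\le\delta\Delta\lesssim\delta$. Some $t\in[1,2]$ therefore satisfies $\sum_s\|g_s(t)\|^2+\|P_t\mathcal Z\|^2\lesssim\delta$.

Let $\tilde X_i$ be the orthogonal projection of $P_tX_i$ onto the range of $U_i$. Then $\|\tilde X\|\le\|X^*\|$ and $\|[\![\tilde X]\!]-\mathcal T\|^2\lesssim\delta$. Up to isometry, $\tilde X$ lies in a compact set that does not depend on $m$. Exactness with complete data forces $\operatorname{dist}(\tilde X,\mathcal X^*)\to0$ as $\delta\to0$, uniformly in $m$. The same holds for $X$, because $\|X-\tilde X\|^2\le2(\|X^*\|^2-\|\tilde X\|^2)$.

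For any fixed $\varepsilon$, all indices are thus tight once $\delta$ is small. Lemma 3 then gives
$$0\ge\Gamma\ge S+cQ-C\varepsilon^{1/n}\Delta-C\sqrt\delta\,\Delta .$$
Lemma 1 gives $\Delta\lesssim S+Q+\delta\Delta$. Choosing $\varepsilon$ and then $\delta$ small forces $\Delta=0$, a contradiction. Hence $X$ has the true components, and it is balanced. ∎

## Appendix F. Rank selection with noise

*Proof of Theorem 4.* Rescale so that $\tau=\mu=1$. Denote the constant in (3) by $C_0$, and put $\delta=1/(C_0r^n)$, so that $\omega\le\delta$. All other constants below are independent of $C_0$. Let $X$ be a solution. We first prove that
$$c\|\mathcal Z\|^2+\Gamma\le C\delta(1+D),\qquad\|\mathcal L_q\|\ge c\ \text{ whenever }\mathcal L_q\ne0.\tag{17}$$

Compare $X$ with $X^*$, and write the second-order optimality condition for the rescaling of one component. This gives
$$\|\mathcal Z\|_\Omega^2+n\Gamma\le2\langle\mathcal E,\mathcal Z\rangle_\Omega,\qquad\|\mathcal L_q\|_\Omega^2\ge(1-p)\|\mathcal L_q\|^p.\tag{18}$$

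**Case 1.** Each $\mathcal L_q-\mathcal T_q$ lies in a tensor product of planes. It is therefore a sum of at most $2^n$ orthogonal rank-one tensors. Hence $\mathcal Z/2=[\![X']\!]$ for some $X'$ with $\|X'\|^2\lesssim D$. By (2), $2\langle\mathcal E,\mathcal Z\rangle\le\frac12\|\mathcal Z\|^2+C\delta D$. Together with (18), this gives (17).

**Case 2.** Work on the event of Lemma 4, and write $\lambda=\lambda_{\max}\ge C_0r^{5n}$. By **A1** and **A2**, a slice of $\mathcal T$ has squared norm $\lesssim\gamma\lambda^2$. After division by $\lambda\gamma^{n/2}$, it is an admissible sum with $\|H\|\le1$. By Lemma 4, its squared $\Omega$-norm is also $\lesssim\gamma\lambda^2$, and the same then holds for the slices of $\mathcal Y$.

Zeroing a row of $X$ affects only one slice and cannot improve the cost. Every row of $X$ therefore has squared norm $\lesssim\gamma\lambda^2$, and so does every row of $X^*$. For families made of their columns, the term (13) is at most $C\lambda^{-3}\|X'\|^2$.

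For one component this gives $\|\mathcal L_q\|_\Omega^2\lesssim\|\mathcal L_q\|^2+\lambda^{-3}\|\mathcal L_q\|^p$. Since $\|X\|^2\le\|X^*\|^2+\omega^2\lesssim r\lambda$, it also gives $\|\mathcal Z\|^2\lesssim\|\mathcal Z\|_\Omega^2+\delta$. Finally, $2\langle\mathcal E,\mathcal Z\rangle_\Omega\le\frac12\|\mathcal Z\|_\Omega^2+2\omega^2$. For large $C_0$, (17) follows from (18).

**Conclusion.** Theorem 1, Young's inequality and (17) give $D\lesssim r+\delta(1+D)$, so $D\lesssim r$. With the optimal ordering of the components,
$$-\Gamma\le\lambda_{\min}^{p-1}\sum_{s\le r}\|\mathcal L_s-\mathcal T_s\|\le\lambda_{\min}^{-1/3}D^{n/2}\lesssim C_0^{-1/3}r^{-n}.$$
Returning to (17), we obtain $\|\mathcal Z\|^2\lesssim C_0^{-1/3}r^{1-n}$ and $\Gamma\lesssim C_0^{-1}$. A second use of Theorem 1 gives $D\lesssim C_0^{-1/(3n)}$.

For large $C_0$, we have $D<1$, so the first $r$ components are nonzero. By the second part of (17), all the others vanish. Every comparison above preserves nonnegativity, so the proof also covers the constrained model. ∎

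*Bounds on the noise level.* Let $\mathcal W=[\![X]\!]$ and $F=\sum_q\|\mathcal L_q\|^p$, so that $\|\mathcal W\|^p\le F\le\|X\|^2$. Inequality (2) is immediate when $\|\mathcal W\|\ge2\|\mathcal E\|$. Otherwise $2\langle\mathcal E,\mathcal W\rangle\le(2\|\mathcal E\|)^{2-p}F$. Hence $\omega(\mathcal E)\le2\|\mathcal E\|$.

Now let $\mathcal E$ be Gaussian. By homogeneity take $\sigma=1$, and put $\omega_1=\sqrt{m\log m}$. With probability at least $1-m^{-10}$, we have $\|\mathcal E\|^2\lesssim m^n$ and
$$\langle\mathcal E,\mathcal W'\rangle\lesssim\sqrt l\,\omega_1(\|\mathcal W'\|+1)\tag{19}$$
for every sum $\mathcal W'$ of $l\le3m^n$ rank-one tensors of norm at most $m^{n^2}$. Indeed, rounding the factors to a grid of mesh $m^{-C}$ changes $\mathcal W'$ by at most $m^{-n}$, and leaves $\exp(Clm\log m)$ tensors for a union bound. In particular, $|\langle\mathcal E,\mathcal R\rangle|\lesssim\omega_1\|\mathcal R\|$ for every rank-one $\mathcal R$.

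If $F\ge m^n$, use $2\langle\mathcal E,\mathcal W\rangle-\|\mathcal W\|^2\le\|\mathcal E\|^2\lesssim F$. Otherwise put $N=F/\omega_1^p$. At most $N$ components have norm above $\omega_1$, and the norms of the others sum to at most $N\omega_1$. If $N<1$, this gives $\langle\mathcal E,\mathcal W\rangle\lesssim N\omega_1^2$.

If $N\ge1$, replace the small components by an unbiased average of $\lceil N\rceil$ of them, sampled in proportion to their norms. Some outcome gives a sum $\mathcal W'$ of at most $3N$ terms with $\|\mathcal W-\mathcal W'\|\le\sqrt N\omega_1$. The difference is a sum of rank-one tensors of total norm at most $2N\omega_1$. By (19),
$$\langle\mathcal E,\mathcal W\rangle\lesssim\sqrt N\,\omega_1\|\mathcal W\|+N\omega_1^2 .$$
In all cases $2\langle\mathcal E,\mathcal W\rangle\le\|\mathcal W\|^2+C\omega_1^{2-p}F$, so $\omega(\mathcal E)\lesssim\omega_1$. ∎
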